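# DISCOUNTED ONLINE CONVEX OPTIMIZATION UNDER MANY AUDITS: A CARLESON LAW FOR THE TOTAL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of an online learner evaluates its discounted regret at a time $T\le N$ and a discount $\lambda$. For strongly convex losses, one unannounced audit can cost $\Theta(\log N)$, even where a learner told $\lambda$ pays a constant. We ask how many audits of the same run can be expensive together.

The answer is an explicit packing functional $\Phi(\nu)$ of the weights $\nu$ placed on the audits. One horizon-free algorithm, using one subgradient and two projections per round, has total steady-state regret $O(\Phi(\nu))$ for every $\nu$ chosen after the run. Conversely, for every $\nu$ that avoids the extreme scales, any learner with small static regret pays $\Omega(\Phi(\nu))$ on some rearrangement of $\nu$ in time.

In particular, the regrets at all $\log_2T$ memory scales *sum* to $O(\log T)$ at every time $T$, where earlier guarantees give $O(\log^2T)$. The price of an unknown discount therefore drops to a constant when the memory scale is random. The same happens when the audit time is random.

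## 1 INTRODUCTION

A deployed learner is usually evaluated more than once. One user looks at the last hundred rounds, another at the last million, and a third checks at a random moment. Each computes a discounted regret

$$R_T^\lambda(u)=\sum_{t\le T}\lambda^{T-t}\big(f_t(x_t)-f_t(u)\big)$$

from the same decisions. We call the pair $(T,\lambda)$ an *audit*.

Anonymous (2027) determines the cost of the single worst audit for strongly convex losses. The excess over a known-discount oracle is $\Theta(\log N)$ when any prefix may be audited, and $\Theta(\log\log N)$ when the time is announced. Both lower bounds plant one signal and aim one audit at it. Our question is whether one loss sequence can hurt many audits at once.

There is reason to expect that it can. Audits at a common time share their most recent rounds, so a late mistake is charged to all of them. Separate guarantees for each discount do not exclude this, and neither do guarantees for disjoint intervals.

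We avoid the shared mistake by keeping a single gradient iterate and adding small bets on the gradients at every scale. When the bets have won a fixed amount, the winnings pay for doubling the step size. The regret of an audit is then controlled by squared gradient sums at its own scale, and the Carleson embedding theorem adds these sums over overlapping audits. Our main results are:

- One algorithm has total steady-state regret $O(\Phi(\nu))$ for all weightings $\nu$ simultaneously (Theorem 1).
- This order is optimal for each individual $\nu$ away from the extreme scales, up to rearrangement in time. The lower bound allows randomization and full feedback (Theorem 2).
- The regrets at all memory scales sum to $O(\log T)$, and random audits have the prices in Table 1 (Corollaries 1 and 2).

Table 1: Regret in units of $G^2/\mu$. Random times and random dyadic scales are uniform, and the last four rows concern steady audits. The middle column follows from the prefix guarantee of Anonymous (2027).

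| Evaluation | Earlier guarantee | This paper |
|---|---|---|
| Sum over all scales, worst time | $O(\log^2N)$ | $\Theta(\log N)$ |
| $\sup_T\mathbb E_\lambda$ | $O(\log N)$ | $O(1)$ |
| $\sup_\lambda\mathbb E_T$ | $O(\log N)$ | $O(1)$ |
| $\mathbb E_T\sup_\lambda$ | $O(\log N)$ | $\Theta(\log\log N)$ |
| $\mathbb E_\lambda\sup_T$ | $O(\log N)$ | $\Theta(\log N)$ |

## 2 RELATED WORK

### 2.1 Unknown Discounts

Kapralov & Panigrahy (2011) combine predictors across discount scales, and Yang et al. (2026a) develop this approach for convex losses. Discounted regret is also a mixture of interval regrets (Cesa-Bianchi et al., 2012; Yang et al., 2026b). Yang et al. (2026b) use this to obtain strongly convex bounds, the best of which is $O(\log T)$ for each discount. The closest work is Anonymous (2027), whose prefix algorithm has excess $O(1+\log(N/h))$ at memory length $h\le N$. These results bound one audit at a time. We adopt the model of Anonymous (2027), and our lower bound starts from their observation that static regret limits the size of the predictions under pure noise.

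### 2.2 Guarantees for Many Intervals

Adaptive regret controls each interval separately (Hazan & Seshadhri, 2009; Daniely et al., 2015). Partition tree weighting shares the coding cost among the pieces of a partition (Veness et al., 2013). Pasteris et al. (2024) remove the logarithmic overhead for every segmentation of a convex problem. Our Lemma 4 is a partition bound in this tradition. Such bounds do not directly answer our question: a window of length $h$ may split into $\log h$ pieces, and a constant charge per piece already sums to $\log^2N$ over nested windows.

### 2.3 Betting and Step-Size Control

Several components of our algorithm are borrowed. Betting on gradients follows Orabona & Pál (2016). Adding a bettor to another iterate appears in Cutkosky & Orabona (2018) and Cutkosky (2019). The gradient correction for constraints is from Cutkosky (2020), and weight sharing is from Herbster & Warmuth (1998). Streeter & McMahan (2012) double a step size when a reward threshold is reached. We combine these devices to control overlapping audits jointly.

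## 3 DISCOUNTED REGRET UNDER MANY AUDITS

### 3.1 Notation

The letter $C$ denotes a positive absolute constant that may change between occurrences. Write $h=(1-\lambda)^{-1}$ for the memory length, and

$$S_t(\lambda)=\sum_{j<t}\lambda^j,\qquad K_T(\lambda)=\sum_{t\le T}\frac{\lambda^{T-t}}{S_t(\lambda)}.$$

The known-discount benchmark is $\frac{G^2}{2\mu}K_T(\lambda)$. Lemmas 1–2 of Anonymous (2027), together with $S_t\le t$, give

$$S_t\ge\tfrac12\min\{t,h\},\qquad \max\{1,\lambda^{T-1}\log(1+T)\}\le K_T\le1+e^{-T/h}\Big(\frac Th+\log T\Big).\tag{1}$$

Following that paper, we call an audit *steady* if $K_T(\lambda)\le2$. By (1), this holds whenever $h\log N\le T\le N$.

Let $N=2^M$ with $M\ge1$. The dyadic intervals of $\{1,\dots,N\}$ form a binary tree $\mathcal D$ whose root has depth zero. A *cell* is a dyadic interval of length at least two. A *rearrangement* is an automorphism of $\mathcal D$, obtained by swapping the two halves of any chosen cells.

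### 3.2 Task Definition and Evaluation Protocols

Define

$$r(T,\lambda)=\frac\mu{G^2}\sup_{u\in\mathcal X}\big[\mathbb E_AR_T^\lambda(u)\big]_+,$$

where $\mathbb E_A$ averages over the learner's randomness, if any. Because of the positive part, good audits cannot offset bad ones. Let $r^{\rm st}$ equal $r$ on steady audits and zero elsewhere. On steady audits, regret and excess over the benchmark differ by at most one.

Split the discounts into octaves $\Lambda_k=\{\lambda:2^{k-1}<h\le2^k\}$ for $1\le k<M$, and $\Lambda_M=\{\lambda:h>N/2\}$. An audit with $\lambda\in\Lambda_k$ *belongs to* the cell of length $2^k$ containing $T$.

An *auditor* is a finite nonnegative measure $\nu$ on audits. Let $\nu_I$ be the mass belonging to $I$, with $\nu_I=0$ for singletons. Set

$$c_\nu(J)=\frac1{|J|}\sum_{A\subseteq J}\nu_A|A|,\qquad \kappa_\nu(I)=\max_{J\subseteq I}c_\nu(J),\qquad \Phi(\nu)=\sum_{I\in\mathcal D}\kappa_\nu(I),\tag{2}$$

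with all intervals dyadic. We call $c_\nu$ the *density*; $\kappa_\nu(I)$ is the Carleson constant of the auditor inside $I$. The functional $\Phi$ is invariant under rearrangements and satisfies $\Phi(\nu)\ge\sum_I\nu_I$.

### 3.3 Assumptions

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex. The oracle satisfies $\|g_t(x)\|\le G$ and
$$f_t(y)\ge f_t(x)+\langle g_t(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad(x,y\in\mathcal X).$$

**Assumption 2.** The learner knows $\mathcal X$, $G$ and $\mu$. After choosing $x_t$, it observes only $g_t=g_t(x_t)$.

Rescaling decisions by $\mu/G$ and losses by $\mu/G^2$, we take $G=\mu=1$ from now on. Adding the curvature inequalities at two points shows that $\mathcal X$ has diameter at most $2$.

## 4 ALGORITHM: PAYING FOR LARGER STEPS WITH BETS

The algorithm keeps an iterate $m_t$ and a memory $H_t$. Each scale $k\ge0$ has a wealth $q_k$ and a direction $v_k$ in the unit ball $\mathbb B$. Scale $k$ is *awake* in round $t$ if $2^k\le H_t$.

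**Algorithm 1 (Cash-Out Descent).** Set $\rho=1/300$ and $H_1=1/2$. Choose $m_1\in\mathcal X$, and set $q_k=1$, $v_k=0$ for all $k$. In round $t$:

1. Put $b_t=-\rho\sum_{k\text{ awake}}2^{-k/2}q_kv_k$ and $y_t=m_t+b_t$. Play $x_t=\Pi_{\mathcal X}(y_t)$ and observe $g_t$.
2. If $\langle g_t,y_t-x_t\rangle<0$, let $\tilde g_t$ be the component of $g_t$ orthogonal to $y_t-x_t$. Otherwise let $\tilde g_t=g_t$.
3. Set $m_{t+1}=\Pi_{\mathcal X}(m_t-64\tilde g_t/H_t)$.
4. For each awake $k$, update in this order:
$$q_k\leftarrow q_k\big(1+\rho2^{-k/2}\langle\tilde g_t,v_k\rangle-\rho2^{-k}\big),\qquad v_k\leftarrow\Pi_{\mathbb B}(v_k+2^{-k/2}\tilde g_t).$$
5. If the awake wealths sum to at least $300$, *cash out*: halve each of them and set $H_{t+1}=H_t/2$. Otherwise set $H_{t+1}=H_t+1$. Then set $q_k=1$ for every scale asleep in round $t+1$.
6. Simultaneously for all $k$ awake in round $t+1$ with $2^k\mid t$, set
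$$q_k\leftarrow\tfrac13\sum_{i\ge0:\,2^i\mid t}2^{-|i-k|}q_i.$$

No cash-out occurs when $H_t<1$, so $1/2\le H_t\le t$. Each round uses two projections onto $\mathcal X$ and $O(d\log(t+1))$ further operations. The horizon appears only in the analysis.

## 5 MAIN RESULTS

We state the upper bound, then its converse, and then evaluate $\Phi$ for specific protocols. The proofs are in Appendices A–D.

### 5.1 One Trajectory Serves Every Auditor

**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Run Algorithm 1 under Assumptions 1–2, and let $\mathcal E_I$ be the supremum of $[r(T,\lambda)-C_0K_T(\lambda)]_+$ over the audits belonging to $I$. For every loss sequence, every $N=2^M$ and every auditor $\nu$,*

$$\sum_I\nu_I\,\mathcal E_I\le C\,\Phi(\nu),\qquad\text{and hence}\qquad\int r^{\rm st}\,d\nu\le C\,\Phi(\nu).\tag{3}$$

The guarantee is pathwise, so the auditor may inspect the run before choosing $\nu$. A unit mass on a cell $I$ has $\Phi=1+\log_2(N/|I|)$, which recovers the order of the prefix bound of Anonymous (2027).

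### 5.2 Lower Bound: Each Auditor Can Collect Its Price

For a cell $I$, let $\bar r(I)=|I|^{-1}\sum_{T\in I}r^{\rm st}(T,1-1/|I|)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal X=[-\frac12,\frac12]$ and $B\ge\log N$. Consider a learner whose expected undiscounted regret at time $N$ is at most $B$ on every admissible loss sequence. It may randomize, use full feedback, and know $N$ and $\nu$. Suppose $\nu$ is supported on cells with*

$$C\log^2N\le|I|\le N/(CB^2).$$

*Then there are a rearrangement $\sigma$ and a deterministic sequence of squared losses such that*

$$\sum_I\nu_I\,\bar r(\sigma I)\ge\Phi(\nu)/C.\tag{4}$$

For learners with logarithmic static regret, the restriction excludes only $O(\log\log N)$ octaves. Some hypothesis on static regret is needed, since a single known discount costs a constant at all steady times. The rearrangement is also needed, since an announced time is cheaper to serve.

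### 5.3 The Price of a Random Audit

**Corollary 1 (All scales together).** *For every $T\ge2$, with $M=\lceil\log_2T\rceil$, Algorithm 1 satisfies*

$$\sum_{k=1}^M\ \sup_{\lambda\in\Lambda_k}r(T,\lambda)\le C\log T.$$

This covers all $\lambda\in(0,1)$, steady or not. At any time, at most $C\log T/x$ octaves contain a discount with regret above $x$. The order is optimal even if each octave has its own oracle: under independent sign labels, every discount has expected regret at least $1/16$ (Anonymous, 2027, proof of Lemma 19).

**Corollary 2 (Order of quantifiers).** *Let $\mathbb E_T$ average over $T\in\{1,\dots,N\}$, and let $\mathbb E_\lambda$ average over $\lambda=1-2^{-k}$, $1\le k\le M$. For $N\ge4$, Algorithm 1 satisfies on every loss sequence*

$$\sup_T\mathbb E_\lambda r^{\rm st}\le C,\quad \sup_\lambda\mathbb E_Tr^{\rm st}\le C,\quad \mathbb E_T\sup_\lambda r^{\rm st}\le C\log\log N,\quad \mathbb E_\lambda\sup_Tr^{\rm st}\le C\log N.$$

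*For each $k$ and $x\ge0$, the fraction of times with $\sup_{\lambda\in\Lambda_k}r^{\rm st}(T,\lambda)>x$ is at most $Ce^{-x/C}$. The orders $\log\log N$ and $\log N$ are optimal among all learners with static regret at most $N^{1/4}$.*

Thus the doubly logarithmic endpoint rate holds at all but a $1/\log N$ fraction of times, without any endpoint being announced.

The overlap between audits matters as well as their number. Take $\Theta(\log N)$ cells of unit weight, with lengths between $N^{1/4}$ and $N^{1/3}$. By (2), their total price is $\Theta(\log N)$ if they are nested. It is $\Theta(\log N\log\log N)$ if they form a complete binary subtree, and $\Theta(\log^2N)$ if they are spread evenly in time.

## 6 CONCLUSION

The functional $\Phi$ gives the joint cost of many discounted evaluations, and one algorithm attains it for all auditors. The logarithmic price of an unknown discount can be confined to a bounded number of scales at each time, and to a small fraction of times at each scale.

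Our constants are large and have not been optimized. Outside the steady state we match the benchmark only up to a constant factor, whereas Anonymous (2027) preserves its leading coefficient. We do not know whether that coefficient is compatible with (3).

## A AUXILIARY LEMMAS

Fix an audit $(T,\lambda)$ and a comparator $u$. Write $w_t=\lambda^{T-t}$ and $d_t=\|m_t-u\|$. Let $W_t$ and $W_t'$ be the total awake wealth before and after step 4.

The *level* is $n_t=\lfloor\log_2H_t\rfloor\ge-1$. A cash-out lowers it by one. In any other round it stays fixed or *rises* by one. Call $t$ a *tick* if $2^{n_{t+1}+1}\mid t$.

**Lemma 1.** *In every round, $W_t\le302$ and*

$$W_{t+1}\le W_t'-150\cdot\mathbf 1\{\text{cash-out}\}+\mathbf 1\{\text{rise}\}+\mathbf 1\{\text{tick}\},\tag{5}$$

$$f_t(x_t)-f_t(u)\le\langle\tilde g_t,m_t-u\rangle-\tfrac14d_t^2+W_t-W_t'.\tag{6}$$

*Proof.* Since $\|\tilde g_t\|\le1$, all wealths stay positive. A cash-out removes at least $150$, and a rise wakes one scale of wealth one.

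In step 6, an awake scale passes on at most its own wealth, because $\sum_k2^{-|i-k|}\le3$. Sleeping scales take part only at ticks. With $n=n_{t+1}$, they contribute at most $\frac13\sum_{i>n}\sum_{k\le n}2^{k-i}\le1$. This proves (5).

If $W_t\le302$, then $W_t'\le(1+\rho)302<304$. After any halving, the wealth is below $300$, so $W_{t+1}\le302$. Since $W_1=0$, the bound holds in every round.

We next claim that $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle$. This is immediate if $\langle g_t,y_t-x_t\rangle\ge0$. Otherwise $\tilde g_t=g_t+\beta(y_t-x_t)$ with $\beta>0$, and orthogonality gives

$$\langle\tilde g_t,y_t-u\rangle=\langle g_t,x_t-u\rangle+\beta\langle y_t-x_t,x_t-u\rangle.$$

The last term is nonnegative by the optimality condition for the projection.

Since $m_t\in\mathcal X$, we have $\|x_t-m_t\|\le\|b_t\|$. Hence $\frac12\|x_t-u\|^2\ge\frac14d_t^2-\frac12\|b_t\|^2$, and Assumption 1 yields

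$$f_t(x_t)-f_t(u)\le\langle\tilde g_t,m_t-u\rangle-\tfrac14d_t^2+\langle\tilde g_t,b_t\rangle+\tfrac12\|b_t\|^2.$$

Cauchy–Schwarz over the awake scales gives $\frac12\|b_t\|^2\le\frac12\rho^2W_t\sum q_k2^{-k}\le\rho\sum q_k2^{-k}$. By step 4, the last two terms are therefore at most $W_t-W_t'$. □

**Lemma 2 (The winnings pay for the steps).**
$$\sum_{t\le T}w_t\Big(W_t-W_t'+\frac{32}{H_t}\Big)\le CK_T(\lambda).$$

*Proof.* Fix $s\le T$, and let $Z$ count the cash-outs in rounds $s,\dots,T$. The sequence $n_s,\dots,n_{T+1}$ has $P=1+2Z+n_{T+1}-n_s$ constant runs and fewer than $P$ rises.

A run at level $n\ge0$ has at most $2^n$ rounds, and a run at level $-1$ has one. Each run therefore accounts for at most one tick and contributes at most $2$ to $\sum1/H_t$. Summing (5) gives

$$\sum_{t=s}^T\Big(W_t-W_t'+\frac{33}{H_t}\Big)\le302-150Z+68P\le438+100\log\Big(1+\frac{T+1-s}{H_s}\Big).\tag{7}$$

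The second inequality uses $n_{T+1}-n_s\le1+\log_2(H_{T+1}/H_s)$ and $H_{T+1}\le H_s+T+1-s$.

Average (7) with probabilities $p_1=w_1$ and $p_s=w_s/h$ for $2\le s\le T$. Since $\sum_{s\le t}p_s=w_t$, the left side becomes the discounted sum. By (1), the logarithm at $s=1$ contributes at most $200K_T$. For $s\ge2$, the inequality $\log(1+ab)\le a+b$ gives

$$100\log\Big(1+\frac{T+1-s}{H_s}\Big)\le\frac h{H_s}+10^4\,\frac{T+1-s}h.$$

Since $\sum_{j\ge1}j\lambda^{j-1}=h^2$, these terms contribute at most $\sum_sw_s/H_s+10^4$. Subtract $\sum_sw_s/H_s$ from both sides and use $K_T\ge1$. □

For $J\in\mathcal D$, define the normalized gradient sum

$$a_J=|J|^{-1/2}\max_E\Big\|\sum_{t\in E}\tilde g_t\Big\|,$$

where $E\subseteq J$ ranges over the integer intervals, possibly empty, on which $H_t\ge|J|$. Put $a_J=0$ for intervals outside $\{1,\dots,N\}$. Clearly $a_J^2\le|J|$. The condition on $H_t$ weakens when $J$ is subdivided, so every dyadic partition $\mathcal P$ of $J$ satisfies

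$$\sqrt{|J|}\,a_J\le\sum_{J'\in\mathcal P}\sqrt{|J'|}\,a_{J'}.\tag{8}$$

**Lemma 3 (An audit sees only its own scale).** *If $(T,\lambda)$ belongs to the cell $I$, then*

$$r(T,\lambda)\le C_0K_T(\lambda)+C\sum_{j\ge0}e^{-j}a_{I-j|I|}^2.$$

*Proof.* Put $L=|I|$. For $z\in\mathcal X$, nonexpansiveness of the projection gives

$$\langle\tilde g_t,m_t-z\rangle\le\frac{H_t}{128}\big(\|m_t-z\|^2-\|m_{t+1}-z\|^2\big)+\frac{32}{H_t}.$$

Since $H_t-H_{t-1}\le1$, summing over $[s,s']$ gives

$$\sum_{t=s}^{s'}\langle\tilde g_t,m_t-z\rangle\le\frac{H_s\|m_s-z\|^2-H_{s'}\|m_{s'+1}-z\|^2}{128}+\sum_{t=s}^{s'}\Big(\frac{\|m_t-z\|^2}{128}+\frac{32}{H_t}\Big).\tag{9}$$

Consider a block $[s,s']\subseteq[1,T]$ of at most $L$ rounds. Let $\tau$ be its first round with $H_\tau<L$, or $s'+1$ if there is none. Put $\Sigma_s=\sum_{t=s}^{\tau-1}\tilde g_t$. Apply (9) with $z=m_s$ before $\tau$ and with $z=u$ from $\tau$ on.

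If both parts are nonempty, round $\tau-1$ was a cash-out, so $H_{\tau-1}=2H_\tau$. The boundary terms then satisfy

$$H_\tau d_\tau^2-H_{\tau-1}\|m_\tau-m_s\|^2\le2H_\tau d_s^2\le2Ld_s^2.$$

The bound $2Ld_s^2$ also holds if one part is empty. Now use $\|m_t-m_s\|^2\le2d_t^2+2d_s^2$ and $\langle\Sigma_s,m_s-u\rangle\le16\|\Sigma_s\|^2/L+Ld_s^2/64$. We obtain

$$\sum_{t=s}^{s'}\langle\tilde g_t,m_t-u\rangle\le\frac{16\|\Sigma_s\|^2}L+\frac{3L}{64}d_s^2+\sum_{t=s}^{s'}\Big(\frac{d_t^2}{64}+\frac{32}{H_t}\Big).\tag{10}$$

For a block starting in round 1, applying (9) with $z=u$ replaces the first two terms by $1$.

For $2-L\le s\le T$, give the block $[s,s+L-1]\cap[1,T]$ the weight $\beta_s=\lambda^{T-s}/S_L(\lambda)$. The blocks containing $t$ have total weight $w_t$. In particular, those starting in round 1 have total weight at most one. Since $h>L/2$, (1) gives $\beta_s\le4w_s/L$ for $s\ge2$. Summing (10) with these weights gives

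$$\sum_tw_t\langle\tilde g_t,m_t-u\rangle\le1+\frac{16}L\sum_{s\ge2}\beta_s\|\Sigma_s\|^2+\sum_tw_t\Big(\frac{13}{64}d_t^2+\frac{32}{H_t}\Big).$$

If $s\in I-jL$, then $\|\Sigma_s\|^2/L\le2a_{I-jL}^2+2a_{I-(j-1)L}^2$, and the second term is absent for $j=0$. These $s$ have total weight at most $4e^{1-j}$. Indeed, $j\ge1$ occurs only when $I$ is not the root, and then $h\le L$. Since $13/64\le1/4$, combining with (6) and Lemma 2 proves the claim. □

**Lemma 4 (Every partition has bounded average energy).** *Every dyadic partition $\mathcal P$ of $\{1,\dots,N\}$ satisfies $\sum_{J\in\mathcal P}a_J^2\le C|\mathcal P|$.*

*Proof.* List the pieces as $J_1,\dots,J_p$ in time order, with $|J_i|=2^{k_i}$. They are the leaves of a tree with $2p-2$ edges. Walking around this tree shows that $\sum_i|k_{i+1}-k_i|\le4p$.

*Counting cash-outs.* Let $Z_i$ count the cash-outs in $J_i$ at which scale $k_i$ is awake. During $J_i$, follow the nonnegative potential $[\log_2H_t-k_i+1]_+$, which starts at zero in round 1.

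Each counted cash-out lowers the potential by one, and other cash-outs do not raise it. Any other round raises it by at most $2^{1-k_i}/\log2$, hence by less than $3$ over $J_i$. A change of piece raises it by at most $|k_{i+1}-k_i|$. Thus $\sum_iZ_i\le7p$.

*A linear bound.* Now follow $\log q_{k_i}$ during $J_i$. This quantity starts at zero in round 1 and never exceeds $\log304<6$.

Write $k=k_i$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, step 4 adds at least $\rho(2^{-k/2}\langle\tilde g_t,v_k\rangle-2^{1-k})$ in an awake round. On any interval $E$ of awake rounds, the standard bound for projected gradient ascent on $\mathbb B$ is

$$\sum_{t\in E}\langle\tilde g_t,v_k\rangle\ge\Big\|\sum_{t\in E}\tilde g_t\Big\|-2\cdot2^{k/2}-\tfrac12|E|2^{-k/2}.$$

The awake rounds of $J_i$ form at most $Z_i+1$ intervals. Cutting at the ends of the interval that defines $a_{J_i}$ gives at most $Z_i+3$. So step 4 adds at least $\rho(a_{J_i}-2Z_i-9)$ over $J_i$.

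Step 5 lowers the followed quantity only at counted cash-outs, each time by at most $6$. Step 6 touches scale $k_i$ only in the last round $t$ of $J_i$. If $i<p$, then also $2^{k_{i+1}}\mid t$, so the new $q_{k_{i+1}}$ is either $1$ or at least $\frac132^{-|k_{i+1}-k_i|}q_{k_i}$. Changing piece therefore costs at most $6+|k_{i+1}-k_i|$. Stopping just before step 6 of round $N$, we get

$$6\ge\rho\Big(\sum_ia_{J_i}-23p\Big)-52p.$$

Hence, for an absolute constant $C_1\ge1$, every dyadic partition satisfies

$$\sum_{J\in\mathcal P}a_J\le C_1|\mathcal P|.\tag{11}$$

*From linear to quadratic.* Call $J\in\mathcal P$ large if $a_J\ge2C_1$. Split each large $J$ into $p_J$ equal pieces, where $p_J\le|J|$ is the greatest power of two not exceeding $a_J^2/(4C_1^2)$. Put $p_J=1$ for the other pieces. Applying (11) and (8) to the refined partition gives

$$\sum_{J\in\mathcal P}\big(a_J\sqrt{p_J}-C_1p_J\big)\le0.$$

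A large piece contributes at least $C_1p_J\ge a_J^2/(8C_1)$, and any other piece at least $-C_1$. The large pieces therefore have $\sum a_J^2\le8C_1^2p$. The others have $\sum a_J^2\le4C_1^2p$. □

## B PROOFS FOR SECTION 5.1

We use the dyadic Carleson embedding theorem (see Nazarov et al., 2001). If $\alpha_A\ge0$ and $\sum_{A\subseteq J}\alpha_A\le\kappa|J|$ for all $J\in\mathcal D$, then every real sequence $F$ satisfies

$$\sum_{A\in\mathcal D}\alpha_A\Big(\frac1{|A|}\sum_{t\in A}F_t\Big)^2\le4\kappa\sum_tF_t^2.\tag{12}$$

*Proof of Theorem 1.* First suppose that $c_\nu\le\kappa$ and that $\nu$ is supported on a nonempty set $\mathcal T$ of cells closed under taking ancestors. The maximal dyadic intervals not in $\mathcal T$ form a partition $\mathcal P$ with $|\mathcal T|+1$ pieces.

Set $F=a_J/\sqrt{|J|}$ on each $J\in\mathcal P$. Every $A\in\mathcal T$ is a union of pieces, so (8) gives $\sqrt{|A|}\,a_A\le\sum_{t\in A}F_t$. Apply (12) with $\alpha_A=\nu_A|A|$, and then Lemma 4:

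$$\sum_A\nu_Aa_A^2\le4\kappa\sum_{J\in\mathcal P}a_J^2\le C\kappa|\mathcal T|.\tag{13}$$

Next move each mass $\nu_A$ to $A-j|A|$, discarding masses that leave the horizon. The result is supported on

$$\{A-i|A|:A\in\mathcal T,\ 0\le i\le j\}\cap\mathcal D.$$

This set is closed under ancestors and has at most $(j+1)|\mathcal T|$ members. If $A-j|A|\subseteq J$, then $A$ lies in one of $J,J+|J|,\dots,J+j|J|$. The moved masses thus have density at most $(j+1)\kappa$. Lemma 3 and (13) give

$$\sum_A\nu_A\mathcal E_A\le C\sum_{j\ge0}e^{-j}(j+1)^2\kappa|\mathcal T|\le C\kappa|\mathcal T|.\tag{14}$$

For general $\nu$, put $\mathcal T_n=\{I:\kappa_\nu(I)>2^n\}$ for $n\in\mathbb Z$. Each $\mathcal T_n$ is a set of cells closed under ancestors. Every cell of positive mass lies in exactly one layer $\mathcal T_n\setminus\mathcal T_{n+1}$.

The restriction of $\nu$ to this layer has density at most $2^{n+1}$. Indeed, the maximal cells of the layer inside any $J$ are disjoint, and each has $c_\nu\le2^{n+1}$. Applying (14) to each layer gives

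$$\sum_A\nu_A\mathcal E_A\le C\sum_n2^{n+1}|\mathcal T_n|\le4C\,\Phi(\nu).$$

Finally, $r^{\rm st}\le2C_0+\mathcal E_I$ on the audits belonging to $I$, and $\sum_I\nu_I\le\Phi(\nu)$. □

## C PROOFS FOR SECTION 5.2

The proof runs the learner on pure noise and moves the audits toward large Haar coefficients of that noise.

Let $\ell$ be the least integer with $2^\ell\ge C_2B$, where $C_2$ is a large absolute constant. Call the cells of depth $\ell$ *windows*. If the constant in Theorem 2 is at least $8C_2^2$, then $\nu$ vanishes at depths up to $2\ell$. For a cell $J$ with halves $J^-,J^+$, set

$$c'(J)=\frac1{|J|}\sum_{A\subsetneq J}\nu_A|A|=\frac{c_\nu(J^-)+c_\nu(J^+)}2.$$

**Lemma 5.** *Let $(\zeta_J)$ be independent standard Gaussians indexed by cells, and fix any rearrangement of the tree down to the windows. It extends to a random rearrangement $\sigma$ satisfying*

$$\mathbb E\sum_{J\subseteq U}c'(J)\zeta_{\sigma J}^2\ge\frac1{80}\sum_{I\subsetneq U}\kappa_\nu(I)\qquad\text{for every window }U.$$

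*The extension depends only on $(|\zeta_J|)$ and on auxiliary independent randomness.*

*Proof.* Give each cell $J$ independent marks $(J,n)$ for $1\le n\le M$, each present with probability $2^{-n-1}$. Let $X_J$ be the largest $n$ whose mark is present, or zero if none is. Then

$$\mathbb P(X_J\ge n)\le2^{-n}\le\mathbb P(4\zeta_J^2\ge n).$$

For $n=1$, the second inequality holds because $\mathbb P(|\zeta|\ge1/2)>0.6$. For $n\ge2$, use $2\mathbb P(\zeta^2\ge x)\ge\mathbb P(\chi_2^2\ge2x)=e^{-x}$. We can therefore couple the marks with $|\zeta_J|$, independently over cells, so that $\zeta_J^2\ge X_J/4$.

Decompose the cells in a window $U$ into downward paths. Start at $U$ and descend to a cell $J\subseteq U$ that maximizes $c'$. Repeat from every cell that is a child of a path member but is not on the path. A cell $I$ on a path ending at $J$ satisfies

$$c'(J)=\max_{J'\subseteq I}c'(J')\ge\tfrac14\big(\kappa_\nu(I^-)+\kappa_\nu(I^+)\big).$$

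Writing $n$ for the number of cells on a path and $J$ for its end, we obtain

$$\sum_{\text{paths in }U}n\,c'(J)\ge\frac14\sum_{I\subsetneq U}\kappa_\nu(I).\tag{15}$$

Build $\sigma$ from the top down. Suppose the top $I$ of a path with $n$ cells has been mapped. Among the $2^{n-1}$ descendants of $\sigma I$ that lie $n-1$ levels below it, look for one whose $n$th mark is present. Map the path onto the route to the leftmost such descendant, or onto the leftmost route if there is none. Map the two children of its end in their original order. This determines the images of the next tops.

Assign the mark $(J,n)$ to the ancestor $n-1$ levels above $J$. The search at $\sigma I$ reads only marks assigned to $\sigma I$. The choice of $\sigma I$ used only marks assigned to cells of smaller depth. The search therefore succeeds with probability

$$1-(1-2^{-n-1})^{2^{n-1}}\ge1-e^{-1/4}\ge\tfrac15.$$

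Hence $\mathbb E\zeta_{\sigma J}^2\ge n/20$ at the end $J$ of the path, and (15) finishes the proof. □

*Proof of Theorem 2.* Take $f_t(x)=\frac12(x-V_t/2)^2$ with independent uniform signs $V_t$. These losses satisfy Assumption 1. Replacing a randomized decision by its mean given the past labels can only reduce each expected regret. We may thus assume that the learner is deterministic.

Write $x_t=z_t/2$. The static regret bound against $u=0$ gives $\sum_t\mathbb Ez_t^2\le8B$. Comparing with the weighted mean of the targets $V_t/2$, and using $S_T\le h$, gives

$$8\,r(T,\lambda)\ge\frac1h\Big(\sum_{t\le T}w_tV_t\Big)^2-2\sum_{t\le T}w_tz_tV_t.\tag{16}$$

*The learner gains little on a random window.* For a window $U$, let $\Gamma_U$ be the maximum of $|\sum_{t\in E}z_tV_t|$ over integer intervals $E\subseteq U$. Doob's inequality gives $\mathbb E\Gamma_U\le4(\sum_{t\in U}\mathbb Ez_t^2)^{1/2}$. If $T\in U$ and $h\le|U|$, summation by parts on each window gives

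$$\sum_{t\le T}w_tz_tV_t\le\Gamma_U^*:=\sum_{j\ge0}e^{1-j}\Gamma_{U-j|U|},$$

where windows outside the horizon contribute zero. By Cauchy–Schwarz, the average of $\mathbb E\Gamma_U^*$ over all windows is at most $50\sqrt{B/2^\ell}\le50/\sqrt{C_2}$.

*Gaussian approximation.* By Komlós et al. (1976), the signs can be coupled with independent standard Gaussians $\gamma_t$ so that $\Delta=\max_{t\le N}|\sum_{s\le t}(V_s-\gamma_s)|$ satisfies

$$\mathbb P(\Delta>C\log N+x)\le Ce^{-x/C}\qquad(x\ge0).$$

Thus $\mathbb E\Delta^2\le C\log^2N$. A discounted sum is a convex combination of suffix sums, so $|\sum_{t\le T} w_t(V_t-\gamma_t)|\le2\Delta$. Inequality (16) becomes

$$8\,r(T,\lambda)\ge\frac1{2h}\Big(\sum_{t\le T}w_t\gamma_t\Big)^2-\frac{4\Delta^2}h-2\Gamma_U^*.\tag{17}$$

*Placing the audits.* Let $\varphi_J=|J|^{-1/2}(\mathbf 1_{J^+}-\mathbf 1_{J^-})$ be the Haar functions, and put $\zeta_J=\langle\gamma,\varphi_J\rangle$. These coefficients are independent standard Gaussians. Choose the rearrangement down to the windows uniformly, independently of everything else, and extend it by Lemma 5.

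Fix $A$ in the support of $\nu$. The window containing $\sigma A$ is uniform and independent of the labels. With $h=|A|$, the two subtracted terms of (17) therefore have expectation at most $\delta$ in total. We can make $\delta$ any prescribed positive constant by enlarging $C_2$ and the constant in the theorem.

Condition on $\sigma$ and on all the $|\zeta_J|$. The signs of the $\zeta_J$ remain independent and uniform. Extending $w$ by zero after $T$, the conditional expectation of $\langle w,\gamma\rangle^2$ is then at least $\sum_J\zeta_J^2\langle w,\varphi_J\rangle^2$.

Let $T$ lie in the last quarter of $\sigma A$, and let $J\supsetneq\sigma A$. The half of $J$ containing $T$ has some number $n\ge3h/4$ of rounds up to $T$, with total weight $h(1-\lambda^n)$. The other half has weight at most $h\lambda^n$. Hence

$$\sqrt{|J|}\,|\langle w,\varphi_J\rangle|\ge h(1-2e^{-3/4})\ge h/20.$$

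Let $\chi_A$ indicate that $\sigma A$ lies outside the first window. In that case $T/h\ge2^\ell\ge\log N$, so the audit is steady. Averaging (17) over the last quarter of $\sigma A$, and using $r^{\rm st}\ge0$ otherwise, gives

$$32\,\mathbb E\bar r(\sigma A)\ge\frac1{800}\,\mathbb E\Big[\chi_A\sum_{J\supsetneq A}\frac{|A|}{|J|}\zeta_{\sigma J}^2\Big]-\delta.$$

Multiply by $\nu_A$, sum over $A$, and keep only those $J$ that lie within a window. The indicator $\chi_A$ is determined by the image of the window containing $A$, and it equals one with probability at least $1/2$. Applying Lemma 5 conditionally on the images of the windows gives

$$32\,\mathbb E\sum_A\nu_A\bar r(\sigma A)\ge\frac1{128000}\sum_{\operatorname{depth}(I)>\ell}\kappa_\nu(I)-\delta\,\Phi(\nu).\tag{18}$$

If $\nu_I=0$, then $\kappa_\nu(I)=\max\{\kappa_\nu(I^-),\kappa_\nu(I^+)\}$. The sums of $\kappa_\nu$ over a fixed depth are therefore nondecreasing from depth $0$ to depth $2\ell+1$. It follows that the sum on the right of (18) is at least $\Phi(\nu)/2$.

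Taking $\delta=1/512000$ proves (4) in expectation. Some realization of the labels and of $\sigma$ attains it. □

## D PROOFS FOR SECTION 5.3

*Proof of Corollary 1.* Give unit mass to each of the $M$ cells containing $T$. The density is at most $2$ on these cells and zero elsewhere, so $\Phi\le2M$.

By (1), $K_T\le2+e^{-T/2^k}\log T$ on $\Lambda_k$ for $k<M$, and $K_T\le2+\log T$ on $\Lambda_M$. Since $T>2^{M-1}$, these bounds sum to $O(\log T)$. Theorem 1 gives the claim. □

*Proof of Corollary 2.* The auditor just used gives $\sup_T\mathbb E_\lambda r^{\rm st}\le C$. A point mass gives $r^{\rm st}\le CM$ for every audit.

For the tail bound, suppose that $m\ge1$ of the $n=N/2^k$ cells of length $2^k$ contain an audit with $r^{\rm st}>x$. Put unit mass on one such audit in each. The density is at most one, so

$$mx\le C\Phi\le C\sum_{i=0}^{\log_2n}\min\{m,2^i\}\le Cm\big(3+\log_2(n/m)\big).$$

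Thus $m/n\le Ce^{-x/C}$. Integrating over $x$ gives $\sup_\lambda\mathbb E_Tr^{\rm st}\le C$. A union bound over the octaves gives

$$\mathbb E_T\sup_\lambda r^{\rm st}\le\int_0^\infty\min\{1,CMe^{-x/C}\}\,dx=O(\log M).$$

For the lower bounds, apply Theorem 2 with $B=N^{1/4}$. For large $N$, all cell lengths between $N^{1/4}$ and $N^{1/3}$ are allowed.

*The order $\log N$.* For each integer $k\in[M/4,M/3]$, give mass $1/M$ to one cell of length $2^k$. Place these cells inside distinct cells of depth $\lceil\log_2M\rceil$. Each has at least $M/2$ ancestors shared with no other, so $\Phi=\Omega(M)$. For every $\sigma$, the left side of (4) is at most $\mathbb E_\lambda\sup_Tr^{\rm st}$.

*The order $\log\log N$.* Put $j=\lfloor\frac12\log_2M\rfloor$, and start from all cells of length $2^{\lfloor M/3\rfloor}$. In each current cell, select one descendant $j$ levels down, and continue in the other $2^j-1$ descendants at that depth. Stop after $2^j$ generations. This uses $j2^j=o(M)$ levels, so all selected lengths are allowed.

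Give each selected cell $A$ the mass $|A|/N$. The selected cells are disjoint, and their total mass is $1-(1-2^{-j})^{2^j}\ge1/2$. Each of them, with its $j-1$ nearest ancestors, forms a chain on which $\kappa_\nu\ge\nu_A$. These chains share no cell, so $\Phi\ge j/2$.

Rearrangements preserve disjointness, so the left side of (4) is at most $\mathbb E_T\sup_\lambda r^{\rm st}$. This quantity is therefore $\Omega(\log\log N)$ on some loss sequence. □
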